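# Spectral-norm conditions for the incremental stability of Minimal Gated Unit networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Carli, Previtali, Mazzoleni and Previdi gave a sufficient condition for the incremental input-to-state stability (δISS) of Minimal Gated Unit (MGU) networks with states and inputs in unit cubes. If $s$ is their bound on the forget gate, the condition forces the infinity norms of both recurrent matrices to be $O(1-s)$. In the same setting, we prove that it suffices for the candidate matrix to have spectral norm $r<1/s$ and for the gate matrix to have spectral norm below an explicit value $q_0(s,r)$. This value exceeds $1.5\sqrt{1-s}$ when $r\le1$. For $s>1/2$, and over layers of all widths and input dimensions, the threshold $1/s$ cannot be increased, and $q_0$ is optimal within a factor $4$ for $r\ge1$ and $11/r$ for $0<r<1$. The proof uses the Fisher metric of the hidden state. It also yields a matrix-inequality test and an infinity-norm test strictly weaker than the earlier one. Finally, for fixed depth and input dimension, the standard initialization with $n$ units per layer is δISS with probability $1-O(e^{-\kappa n})$ for some $\kappa>0$, although it never satisfies the earlier condition.

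## 1 Introduction

Gated Recurrent Neural Networks (RNNs) are common black-box models in system identification. Before such a model is used in an observer or a predictive controller, one wants it to be *Incrementally Input-to-State Stable* (δISS): it should forget its initial state, and close inputs should produce close trajectories. Inequalities on the weights that imply this property are known for Long Short-Term Memory networks [2] and Gated Recurrent Units (GRUs) [3]. De Carli, Previtali, Mazzoleni and Previdi [1] obtained one for the *Minimal Gated Unit* (MGU) [4], in which a single forget gate replaces the update and reset gates of a GRU. To our knowledge, theirs is the best published condition for this architecture.

The condition of [1] is restrictive in two ways. It measures the recurrent matrices in the infinity norm, which for $n$ units can be $\sqrt n$ times the spectral norm. It also forces both norms to be $O(1-\bar\sigma)$, where $\bar\sigma$ bounds the gate, and $1-\bar\sigma$ is exponentially small in the gate weights.

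Related work does not remove these restrictions. Unconditional δISS is obtained in [5] for a different architecture, with no recurrence in the gates or the candidate state. The Linear Matrix Inequalities (LMIs) of [6, 7] concern networks without multiplicative gates. The spectral-norm bounds of [8] make the candidate state of a GRU contractive, but not the full state update. Local stability and Jacobian spectra of gated networks are studied in [9, 10], and critical initializations in [11].

### 1.1 Contributions

All results assume, as in [1], that inputs and initial states lie in unit cubes.

1. We prove a *spectral-norm* δISS condition whose thresholds, for a given gate bound, do not involve the width. We also give an LMI generalization, and an infinity-norm condition that covers every network certified in [1] (Theorems 1 and 2, Proposition 1).
2. For $s>1/2$, over all widths and input dimensions, we show that the threshold on the candidate matrix is *sharp*. The threshold on the gate matrix is optimal within a factor $4$ for $r\ge1$ and $11/r$ for $0<r<1$, where $r$ bounds the norm of the candidate matrix (Theorem 3). The spectral-norm result fails for GRUs (Proposition 2).
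3. For fixed depth and input dimension, we show that the *standard initialization* is δISS with probability tending to one as the common width of the layers grows (Theorem 4). We also give *convex* sets of δISS parameters for projected training (Proposition 3).

We use differential contraction analysis [12] in a state-dependent metric. The first inequality of Lemma 1 is an instance of the chain rule and the data-processing inequality for Fisher information (see [13]). What is new is its use together with the shared gate of the MGU. Our counterexamples combine Paley matrices [15] with the destabilizing update schedules known from asynchronous iteration [14].

### 1.2 Paper organization

Sections 2 and 3 fix the definitions and the model. Section 4 states the stability conditions and their converses. Section 5 draws consequences for training, Section 6 compares the thresholds numerically, and Section 7 concludes. All proofs are in Appendix A.

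## 2 Preliminaries and problem statement

### 2.1 Notation and preliminaries

We write $\|\cdot\|_p$ for the vector $p$-norm and the matrix norm it induces, and $\|\cdot\|$ for $\|\cdot\|_\infty$. The symbol $\circ$ is the entrywise product, $\preceq$ is the semidefinite order, and $\mathbf 1$ is the vector of ones. Scalar functions, including $\sigma(x)=1/(1+e^{-x})$, act on vectors entrywise. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

### 2.2 Problem statement

Consider a system $x_{k+1}=w(x_k,u_k)$ with inputs in a compact set $\mathcal U$ and a compact forward invariant set $\mathcal X$.

**Definition 1 (δISS).** The system is δISS if there are $\psi\in\mathcal{KL}$ and $\gamma_u\in\mathcal K_\infty$ such that any two trajectories in $\mathcal X$ with inputs in $\mathcal U$ satisfy
$$\|x_k^a-x_k^b\|\le\psi(\|x_0^a-x_0^b\|,k)+\gamma_u\Big(\max_{0\le j<k}\|u_j^a-u_j^b\|\Big)\quad\text{for all }k\ge0 .$$
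It is *exponentially δISS* if one can take $\psi(t,k)=C\lambda^kt$ and $\gamma_u(t)=Ct$, with $C>0$ and $\lambda\in(0,1)$.

We ask how large the recurrent weights of an MGU network can be while δISS remains guaranteed.

## 3 Minimal gated unit networks

An MGU layer with state $h_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$ is the system
$$\begin{aligned}
f_k&=\sigma(z_k), & z_k&=W_fu_k+R_fh_k+b_f,\\
c_k&=\tanh(v_k), & v_k&=W_cu_k+R_c(f_k\circ h_k)+b_c,\\
h_{k+1}&=(\mathbf 1-f_k)\circ h_k+f_k\circ c_k .
\end{aligned}\tag{1}$$
Here $f_k$ is the forget gate and $c_k$ is the candidate state, written $\tilde h_k$ in [1]. In a network of $L$ layers, the first layer receives the external input and layer $l\ge2$ receives $u_k^{(l)}=h_{k+1}^{(l-1)}$. The affine output map plays no role in δISS. We omit layer indices when possible, and regard a single layer as a network with $L=1$.

**Assumption 1.** All entries of the initial state and of the external inputs lie in $[-1,1]$.

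Set $\bar\sigma=\sigma(\|[W_f\ R_f\ b_f]\|)$ and $\bar\phi=\tanh\|[W_c\ R_c\ b_c]\|$. The update is a convex combination, so by induction every layer satisfies
$$1-\bar\sigma\le f_{i,k}\le\bar\sigma,\qquad |h_{i,k+1}|\le1-(1-\bar\sigma)(1-\bar\phi)<1\qquad(k\ge0).\tag{2}$$

By [1, Theorems 2 and 4], a network is δISS if each layer satisfies
$$\bar\sigma+\bar\sigma^2\|R_c\|+\tfrac14\|R_f\|\big(\bar\sigma\|R_c\|+\bar\phi+1\big)<1.\tag{3}$$
This requires $\|R_c\|<(1-\bar\sigma)/\bar\sigma^2$ and $\|R_f\|<4(1-\bar\sigma)$.

One of our conditions can use better gate bounds than (2), even if they hold only after a transient.

**Definition 2 (Gate range).** Intervals $[\underline f_i,\bar f_i]\subset(0,1)$ form a *gate range* for a layer of a network if there is a $K$ such that $f_{i,k}\in[\underline f_i,\bar f_i]$ for all $i$, all $k\ge K$, and all network trajectories satisfying Assumption 1. We then set
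$$\underline F=\operatorname{diag}(\underline f_i),\qquad \bar F=\operatorname{diag}(\bar f_i),\qquad G=\operatorname{diag}\Big(\max_{f\in[\underline f_i,\bar f_i]}f(1-f)\Big).$$

One can always use the endpoints $\sigma(b_{f,i}\pm\ell_i)$, where $\ell_i$ is the absolute sum of row $i$ of $[W_f\ R_f]$.

## 4 Stability properties of MGU networks

### 4.1 Stability of MGU layers

We measure a variation $\dot h$ of a hidden unit by $\dot h^2/(1-h^2)$. This is the Fisher information of a random sign with mean $h$.

**Lemma 1.** *Let $h\in(-1,1)$ and $z,v\in\mathbb R$ depend differentiably on a parameter, with derivatives denoted by dots. Put $f=\sigma(z)$, $c=\tanh v$, $h^+=(1-f)h+fc$ and $y=fh$. Let $\xi=\dot h/\sqrt{1-h^2}$, and define $\xi^+$ in the same way from $h^+$. Then*
$$(\xi^+)^2\le(1-f)\,\xi^2+f(1-f)\,\dot z^2+f\,\dot v^2,\tag{4a}$$
$$\dot y^2\le f^2\xi^2+f^2(1-f)^2\dot z^2 .\tag{4b}$$

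Neither inequality has cross terms. A unit loses $f\xi^2$ in (4a) and passes only $f^2\xi^2$ to the other units in (4b). Because the same gate appears in both, the loss can pay for the transfer unit by unit.

For $s\in[\frac12,1)$ and $0\le r<1/s$, define
$$\gamma(s,r)=\min_{f\in\{1-s,\,s\}}\big(f-sr^2f^2\big)>0,\qquad q_0(s,r)=4\sqrt{\frac{\gamma(s,r)}{4+sr^2}} .\tag{5}$$

**Theorem 1 (δISS of MGU layers).** *Under Assumption 1, the layer (1) is exponentially δISS if any one of the following holds.*

*(a) There are $s\in[\bar\sigma,1)$, $r<1/s$ and $q<q_0(s,r)$ with $\|R_c\|_2\le r$ and $\|R_f\|_2\le q$.*

*(b) For some gate range, there are diagonal matrices $P\succ0$, $\Lambda\succeq0$ and $M\succeq0$ with*
$$\begin{gathered}R_c^\top P\bar FR_c\preceq\Lambda,\qquad R_f^\top(PG+\Lambda G^2)R_f\preceq M,\\ M\prec PF-\Lambda F^2\quad\text{for }F\in\{\underline F,\bar F\}.\end{gathered}\tag{6}$$

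*(c) The infinity norms satisfy*
$$\bar\sigma^2\|R_c\|^2\big(1+(1-\bar\sigma)^2\|R_f\|^2\big)+\bar\sigma\|R_f\|^2<1.\tag{7}$$

*In case (a), moreover,*
$$\|h_k^a-h_k^b\|_2\le\rho^k\|\arcsin h_0^a-\arcsin h_0^b\|_2+\frac{\beta}{1-\rho}\max_{j<k}\|u_j^a-u_j^b\|_2,\tag{8}$$
*where*
$$\rho^2=1-\gamma(s,r)+\frac{q^2(4+sr^2)}{16}<1,\qquad \beta^2=\frac{\|W_f\|_2^2}{4}+s\Big(\|W_c\|_2+\frac r4\|W_f\|_2\Big)^2 .$$

For $r\le1$ we have $\gamma(s,r)\ge\frac34(1-s)$. Hence (a) holds whenever
$$\|R_c\|_2\le1\qquad\text{and}\qquad\|R_f\|_2\le1.5\sqrt{1-\bar\sigma}.$$
In particular, $R_c$ can be any orthogonal matrix of any size. For fixed weights and gate range, (6) is an LMI in $3n$ scalar unknowns.

**Proposition 1.** *Condition (3) implies condition (7).*

**Remark 1.** The converse fails. The scalar layer $h^+=(1-\sigma(h))h+\sigma(h)\tanh u$ satisfies both (a) and (c), yet $\partial h^+/\partial h>1.07$ at $(h,u)=(-1,1)$. It is therefore not a one-step contraction on $[-1,1]$ in any norm, whereas the proof in [1] shows that (3) implies such a contraction.

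**Remark 2.** The thresholds in (a) depend only on $s$ and $r$. The gate bound $\bar\sigma$ itself can still grow with the width if $R_f$ or $W_f$ is dense. Theorem 3 shows that some dependence on the gate bound is necessary, and Theorem 4 treats dense random matrices through (b).

### 4.2 Stability of MGU networks

**Theorem 2 (δISS of MGU networks).** *Under Assumption 1, an MGU network is exponentially δISS if each layer satisfies one of (a), (b) and (c). In (b), the gate range needs to be valid only along trajectories of the network.*

By Proposition 1, this contains [1, Theorems 2 and 4].

### 4.3 Tightness of the spectral-norm condition

Let $\mathcal C(s,r,q)$ be the class of MGU layers, of any width and input dimension, with $\bar\sigma\le s$, $\|R_c\|_2\le r$ and $\|R_f\|_2\le q$. For $r<1/s$, let $q^\star(s,r)$ be the supremum of the $q$ for which every layer in the class is δISS under Assumption 1.

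**Theorem 3 (Converse).** *Let $s\in(\frac12,1)$, $r>0$ and $q\ge0$. The class $\mathcal C(s,r,q)$ contains a layer that is not δISS if*
$$r^2\big(s^2+q^2/16\big)>1\qquad\text{or}\qquad rq\ge18\sqrt{1-s}.\tag{9}$$
*In particular, this happens for every $r>1/s$, even with $q=0$. For $0<r<1/s$,*
$$1\le\frac{q^\star(s,r)}{q_0(s,r)}\le\begin{cases}4,&r\ge1,\\ 11/r,&r<1.\end{cases}\tag{10}$$

Thus, for $\frac12\le r<1/s$, formula (5) gives the true threshold up to an absolute constant. This includes both limits $s\to1$ and $r\to1/s$.

The shared gate is essential. A GRU layer is obtained from (1) by replacing $f_k$ in the formula for $v_k$ with a reset gate that has its own parameters.

**Proposition 2.** *For every $s\in[0.95,1)$ there is a GRU layer that is not δISS, although both its gates depend only on the input, both take values in $[1-s,s]$, and $\|R_c\|_2=4\sqrt{1-s}$.*

## 5 Stability-promoted training of MGU networks

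### 5.1 Standard initialization

The standard initialization described in [1] uses orthogonal recurrent matrices, Glorot input matrices and a unit forget bias. Precisely, we take all weight matrices independent, with the following distributions in a layer with $n$ units and $m$ inputs:

- $R_f$ and $R_c$ are Haar distributed on the orthogonal group.
- $W_f$ and $W_c$ have independent entries, uniform on $[-a,a]$ with $a=\sqrt{6/(n+m)}$.
- $b_f=\mathbf 1$ and $b_c=0$.

Orthogonal matrices have infinity norm at least one. Hence $\bar\sigma\ge\sigma(2)$ and $\bar\sigma+\bar\sigma^2\|R_c\|>1$, so (3) fails for every realization. The warm start of [1] moves the parameters until (3) holds. Sufficiently wide networks are, with high probability, already stable.

**Theorem 4.** *Fix the depth $L$ and the external input dimension $n_u$. There are $C,\kappa>0$, depending only on $L$ and $n_u$, with the following property. Under Assumption 1, the network with $n$ units per layer and the above initialization is exponentially δISS with probability at least $1-Ce^{-\kappa n}$.*

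The event covers all admissible initial states and input sequences at once. The constants in Definition 1 may depend on $n$, and we do not estimate the width at which the probability bound becomes useful.

### 5.2 Projected gradient-based optimization

Since (3) is not convex, the projection step in [1] enforces only non-incremental input-to-state stability. Theorem 1 supplies convex sets that enforce δISS.

**Proposition 3.** *Fix $B\ge0$, $s=\sigma(B)$, $0\le r<1/s$ and $0\le q<q_0(s,r)$. The sets of layer parameters*
$$\mathcal F_2=\big\{\|[W_f\ R_f\ b_f]\|\le B,\ \|R_c\|_2\le r,\ \|R_f\|_2\le q\big\},\qquad\mathcal F_\infty=\big\{\|R_f\|^2+\|R_c\|^2\le1\big\}$$
*are closed and convex. Under Assumption 1, a network is exponentially δISS if each of its layers lies in one of them.*

Projecting onto either set is a convex program, and doing so after each gradient step makes every iterate δISS. The set $\mathcal F_\infty$ leaves all input weights and biases free.

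## 6 Numerical comparison

The table evaluates the thresholds, rounded, at $s=\bar\sigma=\sigma(B)$. The last column is the upper bound $4\sqrt{1-s^2}$ given by (9).

| $B$ | Limit on $\lVert R_c\rVert_\infty$ in (3) | Limit on $\lVert R_f\rVert_\infty$ in (3) | Limit on $\lVert R_c\rVert_2$ in (a) | $q_0(s,1)$ | Upper bound on $q^\star(s,1)$ |
|---|---|---|---|---|---|
| 2 | 0.154 | 0.477 | 1.135 | 0.591 | 1.894 |
| 3 | 0.052 | 0.190 | 1.050 | 0.382 | 1.217 |
| 5 | 0.007 | 0.027 | 1.007 | 0.146 | 0.462 |

The change of norm adds a further gain. If $R_f=0$ and $R_c$ is a multiple of an $n\times n$ Hadamard matrix, the admissible scale of $R_c$ is larger under (a) than under (3) by exactly the factor $e^B\sqrt n$.

## 7 Conclusion

In the Fisher metric, the shared gate of the MGU leads to spectral-norm conditions for δISS. These have a sharp threshold on the candidate matrix and, for $r\ge\frac12$, a threshold on the gate matrix that is optimal up to an absolute constant. We have not determined $q^\star$ exactly, nor its order as $r\to0$. We have also not tested how the larger feasible sets affect identification accuracy.

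## Appendix A. Proofs

### Proof of Lemma 1

Direct computation gives
$$\begin{aligned}1-(h^+)^2&=(1-f)(1-h^2)+f(1-f)(c-h)^2+f(1-c^2),\\ \dot h^+&=(1-f)\dot h+f(1-f)(c-h)\dot z+f(1-c^2)\dot v .\end{aligned}$$
So $\dot h^+$ is the inner product of the vectors
$$\Big(\sqrt{(1-f)(1-h^2)},\ \sqrt{f(1-f)}\,(c-h),\ \sqrt{f(1-c^2)}\Big)$$
and
$$\Big(\sqrt{1-f}\,\xi,\ \sqrt{f(1-f)}\,\dot z,\ \sqrt{f(1-c^2)}\,\dot v\Big).$$
The first has squared length $1-(h^+)^2$. The Cauchy–Schwarz inequality and $1-c^2\le1$ give (4a).

Next, $\dot y=f\big[\sqrt{1-h^2}\,\xi+h(1-f)\dot z\big]$. Since $(\sqrt{1-h^2},h)$ is a unit vector, Cauchy–Schwarz gives (4b). ∎

### Proof of Theorems 1 and 2

*Step 1: one step of one layer.* Consider a variation $(\dot h,\dot u)$ at a state in $(-1,1)^n$, and define the vectors $y,\xi,\xi^+$ entrywise as in Lemma 1. Then
$$\dot z=R_f\dot h+W_f\dot u,\qquad\dot v=R_c\dot y+W_c\dot u,\qquad|\dot h_i|\le|\xi_i| .$$
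Since $\xi^+$ is linear in $(\xi,\dot u)$, we can treat the two arguments separately.

If $\xi=0$, then (4b) gives $\|\dot y\|_2\le\frac14\|W_f\dot u\|_2$. By (4a), $\|\xi^+\|_2\le\beta\|\dot u\|_2$, where $\beta$ is computed with any $s\ge\bar\sigma$ and $r\ge\|R_c\|_2$.

Now let $\dot u=0$.

*Case (b).* Suppose the gates lie in their range, and put $F=\operatorname{diag}(f)$. Using (4a), the first inequality of (6), then (4b), and then the second inequality of (6), we get
$$\begin{aligned}(\xi^+)^\top P\xi^+&\le\xi^\top P(I-F)\xi+\dot z^\top PG\dot z+\dot y^\top\Lambda\dot y\\
&\le\xi^\top(P-PF+\Lambda F^2)\xi+\dot z^\top(PG+\Lambda G^2)\dot z\\
&\le\xi^\top(P-PF+\Lambda F^2+M)\xi .\end{aligned}$$
The last line also uses $\dot h^\top M\dot h\le\xi^\top M\xi$.

The $i$-th entry of the final diagonal matrix is convex in $f_i$. By (6), it is smaller than $P_{ii}$ at both ends of $[\underline f_i,\bar f_i]$. Therefore $(\xi^+)^\top P\xi^+\le\rho^2\,\xi^\top P\xi$ for a fixed $\rho<1$.

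*Case (a).* Use the gate range $[1-s,s]$, for which $G=I/4$, and take
$$P=I,\qquad\Lambda=sr^2I,\qquad M=\frac{q^2(4+sr^2)}{16}I .$$
The first two inequalities of (6) follow from the norm bounds, and the third is $q<q_0(s,r)$. The computation above gives the value of $\rho$ stated in Theorem 1.

*Case (c).* Let $\nu<1$ be the left side of (7), write $\hat q=\|R_f\|$, and suppose $\|\xi\|\le1$. Then $|\dot z_i|\le\hat q$, and (4b) gives $\dot y_i^2\le\varphi(f_i)$, where $\varphi(f)=f^2(1+(1-f)^2\hat q^2)$.

Since $\bar\sigma\ge\frac12$, condition (7) gives $\hat q^2<2$. Also $(1-f)(1-2f)\ge-\frac18$, so
$$\varphi'(f)=2f\big(1+\hat q^2(1-f)(1-2f)\big)\ge0\quad\text{on }[0,1].$$
Hence $\dot v_i^2\le\|R_c\|^2\varphi(\bar\sigma)$. By (4a) and (2),
$$(\xi_i^+)^2\le1-f_i+f_i\big(\bar\sigma\hat q^2+\|R_c\|^2\varphi(\bar\sigma)\big)=1-f_i(1-\nu)\le1-(1-\bar\sigma)(1-\nu).$$

In all three cases, there are a norm $\|\cdot\|_*$ and constants $\rho<1$ and $C$ such that
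$$\|\xi^+\|_*\le\rho\|\xi\|_*+C\|\dot u\| .\tag{A.1}$$
In case (b), this holds whenever the gates lie in their range.

*Step 2: trajectories.* Given two network trajectories, interpolate their initial states and input sequences linearly in $\tau\in[0,1]$. Every interpolated trajectory satisfies Assumption 1. Let dots denote derivatives in $\tau$, and put
$$D=\|h_0^a-h_0^b\|,\qquad U_k=\max_{j<k}\|u_j^a-u_j^b\|,\qquad U_0=0 .$$
Choose $K\ge1$ such that all gate ranges hold from time $K$ on. Choose $\lambda<1$ larger than the $\rho$ of every layer. Below, $C$ denotes constants that depend only on the network.

We prove by induction on $l$ that
$$\|\dot h_k^{(l)}\|\le C(\lambda^kD+U_k)\qquad(k\ge0).\tag{A.2}$$
For $k\le K$ this holds because (1) has bounded derivatives on compact sets. By (2), it follows that $\|\xi_K^{(l)}\|_*\le C(D+U_K)$.

The input of layer $l$ satisfies $\|\dot u_j^{(l)}\|\le C(\lambda^jD+U_{j+1})$. This is immediate for $l=1$, and is the induction hypothesis for $l\ge2$. Iterating (A.1) gives, for $k\ge K$,
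$$\|\xi_k^{(l)}\|_*\le C\rho^{k-K}(D+U_K)+C\sum_{j=K}^{k-1}\rho^{k-1-j}(\lambda^jD+U_k)\le C(\lambda^kD+U_k).$$
Since $|\dot h_i|\le|\xi_i|$, this proves (A.2). Integrating over $\tau$ gives exponential δISS, for layers and for networks.

*Step 3: the bound (8).* In case (a), Step 1 gives $\|\xi^+\|_2\le\rho\|\xi\|_2+\beta\|\dot u\|_2$ at every interior state. For interior initial states, interpolate $\arcsin h_0$ linearly, so that $\|\xi_0\|_2=\|\arcsin h_0^a-\arcsin h_0^b\|_2$. Iterating and integrating over $\tau$ gives (8). Boundary initial states follow by continuity. ∎

### Proof of Proposition 1

Write $s=\bar\sigma=\sigma(B)$, $\epsilon=1-s$, $\hat q=\|R_f\|$, $\hat r=\|R_c\|$ and $x=\hat q/(4\epsilon)$. Note that $\hat q\le B$ and $\epsilon\le s$.

Condition (3) implies $s^2\hat r<\epsilon(1-x)$. So $x<1$ and $s\hat r<1-x$. Moreover,
$$\frac1{4s\epsilon}=\cosh^2(B/2)\ge1+\frac{B^2}4\ge B\ge\hat q .$$
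It follows that $\epsilon^2\hat q^2\le s\hat q^2=4s\epsilon\hat q\,x\le x$. The left side of (7) is therefore smaller than
$$(1-x)^2(1+x)+x=1-x^2(1-x)\le1 .\qquad∎$$

### An unstable periodic system

The next two proofs use the standard linearization criterion: a fixed point of a smooth map is Lyapunov unstable if the Jacobian there has an eigenvalue of modulus greater than one. We apply it to the period map of a periodic trajectory in the open cube. Instability excludes δISS, because for equal inputs Definition 1 bounds the deviation at all times by $\psi(\|h_0^a-h_0^b\|,0)$.

Let $\epsilon=1-s\le1/20$. By Bertrand's postulate, there is a prime $N$ with $1<N\epsilon\le2$. Let $\chi$ be the Legendre symbol modulo $N$, multiplied by a sign chosen so that
$$\sum_{d=1}^{N-1}\chi(d)s^{d-1}\ge0 .\tag{A.3}$$
The matrix $Q=[\chi(i-j)]_{i,j\in\mathbb Z_N}$ satisfies $QQ^\top=NI-\mathbf 1\mathbf 1^\top$ [15]. Hence $\|Q\|_2=\sqrt N$.

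**Lemma 2.** *Let $a_-\ge0$ and $a_+\ge a_-+3.6\sqrt\epsilon$. Put $a(d)=a_-$ if $\chi(d)=-1$, and $a(d)=a_+$ otherwise. The transition matrix over one period of*
$$x_{i,k+1}=\begin{cases}\epsilon x_{i,k}+\dfrac s{\sqrt N}\displaystyle\sum_{j\in\mathbb Z_N}\chi(i-j)a(i-j)x_{j,k},&i\equiv k\pmod N,\\[2mm] s\,x_{i,k},&\text{otherwise},\end{cases}\tag{A.4}$$
*has a real eigenvalue greater than one.*

*Proof.* Set $x_{k-d,k}=s^{d-1}\mu^{k-d}$ for $d=1,\dots,N$, with the first index read modulo $N$. This solves (A.4) if $p(\mu)=1$, where
$$p(\mu)=\epsilon s^{N-1}\mu^{-N}+\frac s{\sqrt N}\sum_{d=1}^{N-1}\chi(d)a(d)s^{d-1}\mu^{-d}.$$
For $1\le d<N$ we have $2\chi(d)a(d)=(a_+-a_-)+(a_++a_-)\chi(d)$. With $t=\sqrt{N\epsilon}\in[1,\sqrt2]$, inequality (A.3) gives
$$p(1)\ge\frac{s(a_+-a_-)}{2\sqrt\epsilon}\cdot\frac{1-s^{N-1}}t .$$
Since $N>20$, we have $s^{N-1}\le e^{-0.95t^2}$. The function $1-e^{-0.95t^2}-0.6t$ is concave on $[1,\sqrt2]$ and positive at both endpoints. Thus
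$$p(1)\ge0.95\cdot1.8\cdot0.6>1 .$$
As $p(\mu)\to0$ for $\mu\to\infty$, there is a $\mu>1$ with $p(\mu)=1$. The corresponding nonzero solution is multiplied by $\mu^N$ in each period. ∎

### Proof of Theorem 3

Let $B=\sigma^{-1}(s)>0$ and $\epsilon=1-s$. For a large integer $T$, put $\eta=1-1/T$ and $B_T=B-q/\sqrt T>0$.

Both constructions have *memory units*, with states $x$, and *relay units*, with states $w$. Each relay has the constant candidate preactivation $\operatorname{artanh}\eta$. The set where all relays equal $\eta$ is therefore invariant, and we work on this set.

*First inequality in (9).* Take one memory unit with constant gate preactivation $B$, and $T$ relays with gates $f_t=\sigma(qx/\sqrt T)$. Give the memory unit the candidate preactivation
$$v=r_1sx+\frac{r_2}{\sqrt T}\sum_{t=1}^Tf_tw_t-\frac{r_2\eta\sqrt T}2,\qquad r_1^2+r_2^2=r^2 .$$
This layer belongs to $\mathcal C(s,r,q)$, and $x=0$ is an equilibrium. Choose $(r_1,r_2)$ as a positive multiple of $(s,q\eta/4)$. The derivative of the update at $x=0$ is then
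$$1-s+sr\sqrt{s^2+q^2\eta^2/16},$$
which exceeds one for large $T$.

*Second inequality in (9).* If $\epsilon>1/20$, then $rq>4$ and the first inequality holds. So assume $\epsilon\le1/20$.

Take memory units $i\in\mathbb Z_N$, relays $(j,t)\in\mathbb Z_N\times\{1,\dots,T\}$, and an input $(u,u',u'')\in[-1,1]^{3N}$. Define
$$z_i=Bu_i,\qquad z_{jt}=B_Tu_j'+\frac{qx_j}{\sqrt T},\qquad v_i=\frac r{\sqrt{NT}}\sum_{j,t}\chi(i-j)f_{jt}w_{jt}+Eu_i'',$$
where $E=r\sqrt{NT}+\operatorname{artanh}\eta$. The only nonzero blocks of $R_f$ and $R_c$ are $qI\otimes\mathbf 1_T/\sqrt T$ and $rQ\otimes\mathbf 1_T^\top/\sqrt{NT}$. Their spectral norms are $q$ and $r$, and $\bar\sigma=s$. So the layer belongs to $\mathcal C(s,r,q)$.

We choose an $N$-periodic input and trajectory as follows.

- Let $u_{i,k}=1$ if $i\equiv k$, and $u_{i,k}=-1$ otherwise. The memory gates $f_{i,k}$ then equal $s$ and $\epsilon$, respectively.
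- Let $u'_{j,k}=1$ if $\chi(k-j)=-1$, and $u'_{j,k}=0$ otherwise.
- Let $c^*_{i,k}=0$ if $i\equiv k$, and $c^*_{i,k}=\eta$ otherwise. The recursion $x_{i,k+1}=(1-f_{i,k})x_{i,k}+f_{i,k}c^*_{i,k}$ is contractive and preserves $[0,\eta]$, so it has an $N$-periodic solution $x^*$ in that interval.
- Choose $u''_k$ so that the memory candidates along $x^*$ equal $c^*$. By the choice of $E$, its entries lie in $[-1,1]$.

With this input fixed, the linearization along $x^*$ is
$$\dot x_{i,k+1}=(1-f_{i,k})\dot x_{i,k}+f_{i,k}\big(1-(c^*_{i,k})^2\big)\frac{rq\eta}{\sqrt N}\sum_j\chi(i-j)\,\sigma'\Big(B_Tu'_{j,k}+\frac{qx^*_{j,k}}{\sqrt T}\Big)\dot x_{j,k}.$$
As $T\to\infty$, its coefficients converge to those of (A.4) with $a_+=rq/4$ and $a_-=rqs\epsilon$. These values satisfy
$$a_+-a_-=\tfrac14rq(1-2\epsilon)^2\ge\tfrac14\cdot18\cdot0.81\sqrt\epsilon>3.6\sqrt\epsilon .$$
The dimension $N$ of this linearization does not depend on $T$. By Lemma 2 and continuity of the spectral radius, $x^*$ is unstable for large $T$.

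*The bounds (10).* The lower bound is Theorem 1(a). The two values compared in (5) differ by
$$(s-s^3r^2)-(\epsilon-sr^2\epsilon^2)=(s-\epsilon)(1-sr^2).$$
Hence $\gamma=s(1-s^2r^2)$ if $sr^2\ge1$, and $\gamma=\epsilon(1-s\epsilon r^2)\ge s\epsilon$ if $sr^2\le1$.

The first inequality in (9) gives
$$\Big(\frac{q^\star}{q_0}\Big)^2\le\frac{(1-s^2r^2)(4+sr^2)}{r^2\gamma}.$$
If $sr^2\ge1$, the right side equals $1+4/(sr^2)\le5$. If $r\ge1$ and $sr^2\le1$, then $1-s^2r^2\le\epsilon(1+s)$, and the right side is at most $5(1+s)/s\le15$. This settles the case $r\ge1$.

If $r<1$, then $q_0\ge4\sqrt{s\epsilon/5}$, and (9) gives $rq^\star\le\min\{4,18\sqrt\epsilon\}$. For $\epsilon\le1/20$ we obtain $rq^\star/q_0\le18/(4\sqrt{0.19})<11$. For $1/20<\epsilon<1/2$ we have $s\epsilon\ge0.0475$, so $rq^\star/q_0\le\sqrt{5/0.0475}<11$. ∎

### Proof of Proposition 2

Keep only the $N$ memory units of the second construction above, with the same update gates, $c^*$ and $x^*$. Let the reset gates be $f_j'=\sigma(Bu_j')$, where $u'_{j,k}=-1$ if $\chi(k-j)=-1$ and $u'_{j,k}=1$ otherwise. With $r=4\sqrt\epsilon$, set
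$$v=\frac r{\sqrt N}Q(f'\circ x)+Eu'',$$
and again choose $u''$ so that the candidates along $x^*$ equal $c^*$.

As $\eta\to1$, the linearization converges to (A.4) with $a_+=rs$ and $a_-=r\epsilon$. Since $r(1-2\epsilon)\ge3.6\sqrt\epsilon$, Lemma 2 shows that $x^*$ is unstable for $\eta$ close to one. ∎

### Proof of Theorem 4

We show that all gates eventually stay close to $f_0=\sigma(1)$, and then apply (b). Here "eventually" means after a time that may depend on $n$, but not on the initial state or the inputs. The letter $C$ denotes constants that depend only on $L$ and $n_u$.

We use two standard facts, in which $C_0$ and $\kappa_0$ are absolute positive constants.

- An $n\times m$ matrix with independent centered entries bounded by $a$ has spectral norm at most $C_0a(\sqrt n+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [16, Theorem 4.4.5].
- If $\|x\|_2\le1$ is fixed and $w$ is a row of $W_f$ or $R_f$, then $\Pr(|wx|>t)\le2e^{-\kappa_0nt^2}$. This follows from Hoeffding's inequality and the sub-Gaussian bound for the sphere [16, Theorems 2.2.6 and 3.4.6].

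By the first fact with $t=\sqrt n$, all input matrices have spectral norm at most an absolute constant $\omega$, except with probability $4Le^{-n}$. Steps 1–3 are deterministic and take place on this event.

*Step 1: a small set of directions.* Let $A_l=(1-f_0)I+f_0^2R_c^{(l)}$ and $\alpha=1-f_0+f_0^2<1$, so that $\|A_l\|_2\le\alpha$. Let $\mathcal A_0$ be the standard basis of $\mathbb R^{n_u}$. For $l\ge1$, let $\mathcal A_l$ consist of the vectors $(A_l/\alpha)^jx$ with $0\le j<n$, where $x$ is a standard basis vector of $\mathbb R^n$, a column of $R_c^{(l)}$, or an element of $\omega^{-1}W_c^{(l)}\mathcal A_{l-1}$.

These sets lie in the Euclidean unit ball $\mathbb B$ and have size polynomial in $n$. They depend only on the candidate matrices $W_c$ and $R_c$ of the layers. Put
$$\mathcal S_l=\operatorname{conv}(\pm\mathcal A_l)+n^{-1}\mathbb B .$$

We claim that eventually $h_k^{(l)}\in C\mathcal S_l$. The external input lies in $n_u\mathcal S_0$. By induction on $l$, we may therefore assume that the input $u$ of layer $l$ eventually lies in $C\mathcal S_{l-1}$. In particular, $\|u\|_2\le C$.

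*Step 2: a Euclidean bound.* Let $S=\{i:|(R_fh)_i|>2\}$. Since $|h_i|\le1$ and $R_f$ is orthogonal,
$$\sum_{i\in S}h_i^2\le|S|\le\tfrac14\|h\|_2^2 .$$
For $i\notin S$ we have $|z_i|\le C$. It follows that $\sum_if_i(1-f_i)h_i^2\ge\delta\|h\|_2^2$, with $\delta>0$ depending only on $L$ and $n_u$. By convexity of the square and $\|c\|_2\le\|v\|_2\le\|f\circ h\|_2+C$,
$$\begin{aligned}\|h^+\|_2^2&\le\sum_i(1-f_i)h_i^2+\big(\|f\circ h\|_2+C\big)^2\\&\le(1-\delta)\|h\|_2^2+C\|h\|_2+C\le(1-\tfrac\delta2)\|h\|_2^2+C .\end{aligned}$$
Since $\|h\|_2^2\le n$ at all times, eventually $\|h\|_2\le C$. Then $v$, $c$ and $\Delta=f-f_0\mathbf 1$ also have Euclidean norm at most $C$. For $\Delta$, this uses $\|\Delta\|_2\le\frac14\|W_fu+R_fh\|_2$.

*Step 3: proof of the claim.* The update (1) can be written exactly as
$$h^+=A_lh+g,\qquad g=f_0W_cu+e+R_ce',$$
$$e=f_0(c-v)+\Delta\circ(c-h),\qquad e'=f_0\,\Delta\circ h .$$
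By $|\tanh x-x|\le x^2$, Cauchy–Schwarz and Step 2, eventually $\|e\|_1+\|e'\|_1\le C$. Hence $(A_l/\alpha)^jg\in C\mathcal S_l$ for $0\le j<n$. Now
$$h_k=A_l^nh_{k-n}+\sum_{j=0}^{n-1}\alpha^j(A_l/\alpha)^jg_{k-1-j}.$$
Eventually the first term has Euclidean norm at most $C\alpha^n\le C/n$. Since $\mathcal S_l$ is convex and contains zero, and $\sum_j\alpha^j\le1/(1-\alpha)$, the claim follows.

*Step 4: the gate range.* Condition on the candidate matrices, which are independent of the gate matrices. Fix $t>0$. By the second fact and a union bound, the following holds outside a further event of probability $\operatorname{poly}(n)e^{-\kappa_0nt^2}$. For every $l$,
$$\|R_f^{(l)}x\|\le t\quad(x\in\mathcal A_l),\qquad\|W_f^{(l)}x\|\le t\quad(x\in\mathcal A_{l-1}).$$
By the claim, eventually $\|z_k^{(l)}-\mathbf 1\|\le C(t+1/n)$, where $C$ does not depend on $t$. Since $f_0\approx0.731$, we can fix $t$ so small that, for large $n$, the interval $[0.72,0.74]$ is a gate range for every unit.

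For this range, $G=0.2016\,I$. Take $P=I$, $\Lambda=0.74\,I$ and $M=0.24\,I$. Then (6) holds, because the recurrent matrices are orthogonal and
$$0.2016+0.74\cdot0.2016^2<0.24<0.33<f-0.74f^2\qquad\text{for }f\in\{0.72,0.74\}.$$
Theorem 2 gives exponential δISS. Enlarging the constant in the probability bound covers the remaining small values of $n$. ∎

### Proof of Proposition 3

Both sets are intersections of sublevel sets of continuous convex functions. Layers in $\mathcal F_2$ satisfy (a). In $\mathcal F_\infty$ we have $\|R_f\|\le1$, so
$$\bar\sigma\big(1+(1-\bar\sigma)^2\|R_f\|^2\big)\le\bar\sigma+(1-\bar\sigma)^2\le1 .$$
The left side of (7) is therefore at most $\bar\sigma(\|R_c\|^2+\|R_f\|^2)<1$. Theorem 2 applies. ∎
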